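\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\title{Sequential Monte Carlo samplers: worst-case error bounds\\ and the price of imperfect mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential Monte Carlo samplers with $n$ steps and $N$ particles are studied under two assumptions: successive targets are within $\chi^2$-divergence $v$, and each mutation kernel contracts centred functions in $\mathbb{L}_2$ by a factor $\rho<1$. Error bounds with numerical constants are obtained for all $n$ and $N$. They allow unbounded weights and a misspecified initial distribution of bounded density. Suppose further that $v\le1$, $\rho\le1/2$, the initialization is exact, and $N$ is below a bound which is doubly exponential in $n$. Then the worst-case mean relative error of the normalizing constant estimate is of exact order $\min\{1,\sqrt{nv/N}+\rho^2nv\}$, so that adding particles does not compensate for imperfect mixing. If also $N\ge n^6$, estimates of bounded expectations break down, in the worst case, at the later threshold $\rho^2nv\asymp\log n$.
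\end{abstract}

\section{Introduction}

A sequential Monte Carlo (SMC) sampler \cite{DDJ} carries a population of $N$ particles along a sequence of distributions $\pi_0,\dots,\pi_n$ by weighting, resampling and Markov chain moves. Users tune two things. They space the targets so that the effective sample size stays high, which amounts to bounding the $\chi^2$-divergence between neighbours, and they apply enough moves to decorrelate the particles.

Whiteley \cite{W} showed that complete mixing at each step is unnecessary. Under drift, minorization and moment conditions, and with bounded potentials which flatten as $n$ grows, one move per step gives an error of order $N^{-1/2}$ uniformly in $n$, and the initial distribution is forgotten exponentially fast. The constants there depend on the model in an unspecified way. The present article asks what is guaranteed by the two quantities that are actually tuned, and how much mixing is necessary.

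\subsection{A motivating example}

Let $\pi_k\propto\bar\pi^{\beta_k}$ be tempered versions of a density on $\mathbb{R}^d$. Suppose that each step consists of $m$ moves of a Metropolis kernel with absolute spectral gap $\lambda$. Write $v_k=\chi^2(\pi_{k+1}\,|\,\pi_k)$ and $D=\sum_kv_k$. On a fixed regular path $v_k$ is of order $n^{-2}$, so $D$ is of order $1/n$; this is the flattening regime of \cite{W}. A schedule which holds the effective sample size at a fixed fraction of $N$ has instead $v_k\asymp1$ and $D\asymp n$.

If the moves produced exact samples, the estimate of the normalizing constant would have relative variance $\prod_k(1+v_k/N)-1$, which is about $D/N$ when $N\gg D$; see \cite{DHJW}. With $m$ moves, correlations are only reduced by a factor $\rho\le e^{-\lambda m}$. Since the sampler is consistent as $N\to\infty$ for every $m$, one might expect that $\rho=1/2$, say, costs a constant factor in $N$.

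This is false. Take Laplace targets whose scale grows by a factor $4/3$ at each step, so that $v_k=1/8$, and random walk Metropolis kernels with uniform increments scaled to the current target. It is shown in section \ref{sec:app} that order $\log n$ moves per step give an accurate normalizing constant once $N\gg n$. With $m\le(\log n)/14$, the ratio of the estimate to the truth tends to zero in probability, even for $N$ doubly exponential in $n$.

\subsection{Summary of results}

The assumptions, stated precisely in section \ref{sec:def}, are:
\begin{itemize}
\item $v_k\le v$ for all $k$;
\item the $k$th mutation kernel preserves $\pi_k$ and has norm at most $\rho<1$ on the centred functions in $\mathbb{L}_2(\pi_k)$;
\item the initial distribution satisfies $\mu\le B\pi_0$.
\end{itemize}
Let $Z_n^N$ be the estimate of the normalizing constant divided by its true value. For $\mu=\pi_0$ and all $n,N\ge1$, Theorem \ref{thm:Z} gives
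\begin{equation}\label{eq:front}
\E|Z_n^N-1|\le36\left(\frac1{1-\rho}\sqrt{\frac DN}+\Delta\right),\qquad\Delta:=\frac{\rho^2}{1-\rho^2}\,D .
\end{equation}
The second term does not involve $N$. Theorem \ref{thm:Zlow} shows that, for $v\le1$ and every $\rho$, an error of order $\min\{1,\Delta\}$ can persist for all $N$ up to $N_*=c_*\exp(e^{(1-\rho^2)n/5})$, where $c_*$ is a numerical constant. For $v\le1$, $\rho\le1/2$ and $N\le N_*$ the upper and lower bounds match:
\begin{equation}\label{eq:minimax}
\sup\E|Z_n^N-1|\asymp\min\Big\{1,\sqrt{nv/N}+\rho^2nv\Big\}.
\end{equation}
Here the supremum is over all models with parameters $(n,v,\rho)$ and $\mu=\pi_0$.

By (\ref{eq:front}), relative error $\varepsilon$ is attained with $N\ge CD/\varepsilon^2$ particles and $m\ge(2\lambda)^{-1}\log(4+CD/\varepsilon)$ moves per step. Equation (\ref{eq:minimax}) also explains the role of flattening. With $\rho\le1/2$ fixed and $N\le N_*$, the worst-case error tends to zero if and only if $nv\to0$.

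Three further results concern expectations.
\begin{itemize}
\item Theorem \ref{thm:f} treats square integrable functions, outside an event whose probability is bounded explicitly. The initial distribution is forgotten exponentially fast, up to a term of order $B\rho^2\sqrt v/(1-\rho^2)$.
\item For $\mu=\pi_0$, $v\le1$, $\rho\le1/2$ and bounded functions, Theorem \ref{thm:small} shows that order $\varepsilon^{-2}+\log(2+D)$ particles give error $\varepsilon$, provided $\rho^2(D+\sqrt v)\le c\varepsilon$.
\item In the same setting, and for $n^6\le N\le N_*$, Theorem \ref{thm:threshold} locates the point of breakdown. The worst-case error is $O(n^{-1/4})$ if $\rho^2nv\le c\log n$, and at least $1/2$ if $\rho^2nv\ge C\log n$.
\end{itemize}

The lower bounds are worst-case statements over general sequences of targets, and particular sequences may behave better. The bounds of \cite{W}, which use more structure and have no term like $\Delta$, are not implied by those given here. The worst-case error for expectations is not determined in every range of $N$.

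\subsection{Existing work}

The general theory of particle approximations is set out in \cite{DM}. On non-compact spaces, \cite{W} treats the flattening regime, and Del Moral, Gerber and Jasra \cite{DGJ} have recently obtained time-uniform $N^{-1/2}$ bounds for time-homogeneous models. Both use Lyapunov functions. Beskos, Crisan and Jasra \cite{BCJ} study high-dimensional product targets with $N$ fixed.

Bounds in terms of spectral gaps and related inequalities are due to Eberle and Marinelli \cite{EM} and Schweizer \cite{S}, and for the asymptotic variance to Paulin, Jasra and Thiery \cite{PJT}. They require bounded weights, and mixing which is strong relative to the supremum of the weights. The contraction estimate in Proposition \ref{prop:psi} is the one used in \cite{S,PJT}, applied here to truncated weights.

The closest results are those of Marion, Mathews and Schmidler \cite{MMS1,MMS2} and of Le Fay, Chopin and Vihola \cite{LCV}. Under a $\chi^2$ bound, \cite{MMS2} shows that order $\varepsilon^{-2}\log n$ particles suffice for bounded expectations. Normalizing constants and waste-free samplers are covered in \cite{LCV}. For the standard sampler, this line of work couples each whole generation with an independent sample from the target. That calls for mixing to total variation accuracy of order $1/(nN)$, so a bounded number of moves per step is excluded, however flat the potentials. For $v\asymp1$ and polynomial $N$, the number of moves required by (\ref{eq:front}) has the same logarithmic order as theirs. What appears to be new is a bound covering all $n$, $N$, $v$ and $\rho$, together with its converse.

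The proofs use the martingale decomposition of the unnormalized particle measures \cite{DM} and correctors in the spirit of Gordin \cite{G}. The main device is to clip the corrector at every step and to charge the clipped mass to the resulting drop in its $\mathbb{L}_2$ norm. The idea of propagating a bound on the marginal density of a particle, used in section \ref{sec:small}, comes from \cite{MMS1,MMS2}.

Section \ref{sec:def} defines the models and the particle system. Section \ref{sec:det} contains the deterministic constructions, and section \ref{sec:upper} turns them into error bounds. Worst-case errors are studied in section \ref{sec:lower}. Section \ref{sec:app} treats log-concave tempering and the Laplace example.

\section{Definitions}\label{sec:def}

The state space $\mathsf X$ is standard Borel. For a measure $\mu$, a kernel $M$ and a function $f$, the symbols $\mu(f)$, $Mf$ and $\mu M$ have their usual meanings, and $\E[Y;A]:=\E[Y\I_A]$. The letters $c$ and $C$ denote positive numerical constants, which may change between appearances and never depend on the model.

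\subsection{Targets, potentials and kernels}

Let $\pi_0,\dots,\pi_n$ be probability measures with $\pi_{k+1}\ll\pi_k$, and let $G_k:=d\pi_{k+1}/d\pi_k$. The potentials $G_k$ may vanish and may be unbounded. Let $M_0,\dots,M_n$ be Markov kernels and $\mu$ a probability measure. Write $\|f\|_k:=\pi_k(f^2)^{1/2}$.

\begin{itemize}
\item[(\textbf{A1})] There is $v\in(0,\infty)$ such that $v_k:=\|G_k-1\|_k^2\le v$ for $0\le k<n$.
\item[(\textbf{A2})] There is $\rho\in(0,1)$ such that, for $0\le k\le n$, $\pi_kM_k=\pi_k$ and $\|M_kf\|_k\le\rho\|f\|_k$ whenever $\pi_k(f)=0$.
\item[(\textbf{A3})] There is $B\in[1,\infty)$ such that $\mu\le B\pi_0$.
\end{itemize}
Reversibility is not assumed. Set
\[
D:=\sum_{k=0}^{n-1}v_k,\qquad\kappa:=\frac{\rho^2}{1-\rho^2},\qquad\Delta:=\kappa D,\qquad\theta:=\sqrt{\frac{1+\rho^2}2}.
\]
The Feynman-Kac operators are $Q_kf:=G_{k-1}M_kf$ and $Q_{k:n}:=Q_{k+1}\cdots Q_n$. They satisfy $\pi_{k-1}Q_k=\pi_k$.

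Since $|G_k-\sqrt{G_k}|\le|G_k-1|$ and $\|\sqrt{G_k}\,w\|_k=\|w\|_{k+1}$, every bounded $w$ satisfies
\begin{equation}\label{eq:change}
\|G_kw\|_k\le\|w\|_{k+1}+\sup|w|\sqrt{v_k},\qquad
\|G_k(1+w)-1\|_k\le\|w\|_{k+1}+(1+\sup|w|)\sqrt{v_k}.
\end{equation}

\subsection{Particle systems}

Put $\hat\eta_0^N:=\mu$. For $k=0,\dots,n$, given the past, draw $\xi_k^1,\dots,\xi_k^N$ independently from $\hat\eta_k^NM_k$, and set
\[
\eta_k^N:=\frac1N\sum_{i=1}^N\delta_{\xi_k^i},\qquad
\hat\eta_{k+1}^N(f):=\frac{\eta_k^N(G_kf)}{\eta_k^N(G_k)}\quad(k<n),\qquad
Z_k^N:=\prod_{j<k}\eta_j^N(G_j).
\]
If $\eta_k^N(G_k)=0$, take $\hat\eta_{k+1}^N=\eta_k^N$. This is the usual sampler with multinomial resampling. The first generation is mutated like the others, which makes no difference when $\mu=\pi_0$. The algorithm needs the potentials only up to constants, and $Z_n^N$ is then its estimate of the ratio of normalizing constants divided by the true ratio.

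Let $\mathcal F_k$ be generated by the particles up to time $k$, with $\mathcal F_{-1}$ trivial. Note that $Z_k^N$ is $\mathcal F_{k-1}$-measurable. Define
\[
\gamma_k^N:=Z_k^N\eta_k^N,\qquad\hat\gamma_k^N:=Z_k^N\hat\eta_k^N,\qquad
d_k(\varphi):=\gamma_k^N(\varphi)-\hat\gamma_k^N(M_k\varphi).
\]
Then $\hat\gamma_{k+1}^N(f)=\gamma_k^N(G_kf)$ and $d_k(1)=0$.

\begin{lem}\label{lem:basic}
Assume (A1)--(A3).
\begin{enumerate}
\item[(a)] $\E\gamma_k^N\le B\pi_k$ and $\E\hat\gamma_k^N\le B\pi_k$. If $\mu=\pi_0$, both means equal $\pi_k$.
\item[(b)] For $\varphi\in\mathbb{L}_2(\pi_k)$ and $T>0$, $\E[d_k(\varphi)\,|\,\mathcal F_{k-1}]=0$ and $\E[d_k(\varphi)^2;Z_k^N\le T]\le BT\|\varphi\|_k^2/N$.
\item[(c)] If $\mu=\pi_0$, $f\ge0$ and $\Gamma$ is the event that every $\xi_0^i$ lies in a set $A$, then $\E[\gamma_n^N(f);\Gamma]\le\pi_0(\I_AQ_{0:n}f)$.
\end{enumerate}
\end{lem}

\begin{proof}
By construction $\E[\gamma_k^N\,|\,\mathcal F_{k-1}]=\hat\gamma_k^NM_k$. This gives (a) by induction, and the first part of (b). By conditional independence,
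\[
\E[d_k(\varphi)^2\,|\,\mathcal F_{k-1}]\le N^{-1}Z_k^N\,\hat\gamma_k^N(M_k(\varphi^2)),
\]
and (a) completes (b). For (c), use $\E[\gamma_n^N(f)\,|\,\mathcal F_0]=\eta_0^N(Q_{0:n}f)$, which equals $\eta_0^N(\I_AQ_{0:n}f)$ on $\Gamma$.
\end{proof}

By (a), functions integrated against $\gamma_k^N$ or $\hat\gamma_k^N$ need only be defined $\pi_k$-almost everywhere.

\section{Approximate stability of the deterministic semigroup}\label{sec:det}

The process $\gamma_k^N(Q_{k:n}f)$ is a martingale. Under (A1)--(A2), however, $Q_{k:n}f$ need not be square integrable, even for $f=1$. This section constructs approximate solutions of the backward recursion which are controlled in $\mathbb{L}_2$, at the cost of residuals controlled in $\mathbb{L}_1$. The first construction replaces $Q_{k:n}1$ by a function $1+u_k$.

\begin{prop}\label{prop:u}
Assume (A1)--(A2). There are functions $u_k,w_k$, $0\le k\le n$, with $\pi_k(u_k)=\pi_k(w_k)=0$, $u_n=w_n=0$ and
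\[
|w_k|\le\tfrac12,\qquad1+u_k=G_k(1+w_{k+1})\quad(k<n),
\]
such that, with $r_k:=M_ku_k-w_k$,
\[
\sum_{k=0}^n\pi_k(|r_k|)\le\frac92\Delta,\qquad
\sum_{k=0}^n\|u_k\|_k^2\le\frac{9D}{4(1-\rho)^2},\qquad
\|w_0\|_0\le\frac{3\rho\sqrt v}{2(1-\rho)}.
\]
\end{prop}

\begin{proof}
Proceed backwards. Given $w_{k+1}$, the stated relation defines $u_k$, and $\pi_k(u_k)=\pi_{k+1}(w_{k+1})=0$. Let $y$ be $M_ku_k$ clipped to $[-\frac12,\frac12]$, and put
\[
e_k:=\pi_k(|M_ku_k-y|)=\pi_k\big((|M_ku_k|-\tfrac12)_+\big).
\]
Since $M_ku_k$ is centred, $|\pi_k(y)|\le e_k$. Obtain $w_k$ from $y$ by scaling down whichever of its positive and negative parts has the larger integral, until the two integrals agree. Then $\pi_k(w_k)=0$, $|w_k|\le|y|$ and $\pi_k(|y-w_k|)=|\pi_k(y)|$. Hence $\pi_k(|r_k|)\le2e_k$.

By (\ref{eq:change}),
\begin{equation}\label{eq:urec}
\|u_k\|_k\le\|w_{k+1}\|_{k+1}+\tfrac32\sqrt{v_k}.
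\end{equation}
For $|t|\ge\frac12$ one has $t^2-\frac14\ge|t|-\frac12$, so clipping lowers the squared norm by at least $e_k$. The Cauchy--Schwarz inequality gives $\rho^2(a+b)^2\le a^2+\kappa b^2$. Therefore
\[
\|w_k\|_k^2+e_k\le\|M_ku_k\|_k^2\le\rho^2\|u_k\|_k^2\le\|w_{k+1}\|_{k+1}^2+\tfrac94\kappa v_k.
\]
Summing over $k$ yields $\sum_ke_k\le\frac94\Delta$, which proves the first bound.

Combining $\|w_k\|_k\le\rho\|u_k\|_k$ with (\ref{eq:urec}) gives $\|u_k\|_k\le\frac32\sum_{j=k}^{n-1}\rho^{j-k}\sqrt{v_j}$. The third bound follows directly, and the second by Young's convolution inequality.
\end{proof}

For centred test functions it is the potentials that are truncated. Write $\sigma(f):=\|f-\pi_n(f)\|_n$.

\begin{prop}\label{prop:psi}
Assume (A1)--(A2) and let $f\in\mathbb{L}_2(\pi_n)$. There are functions $\psi_k$ with $\psi_n=f-\pi_n(f)$ and $\pi_k(\psi_k)=0$ such that, with $s_k:=Q_{k+1}\psi_{k+1}-\psi_k$,
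\[
\|\psi_k\|_k\le\theta^{n-k}\sigma(f),\qquad\sum_{k=0}^{n-1}\pi_k(|s_k|)\le12\kappa\sqrt v\,\sigma(f).
\]
\end{prop}

\begin{proof}
Let $\tau:=\theta^2/\rho^2$, so that $\tau>1$ and $\tau\ge1/(2\rho^2)$. Let $\psi_k$ be $(G_k\wedge\tau)M_{k+1}\psi_{k+1}$ minus its $\pi_k$-mean. As $(G_k\wedge\tau)^2\le\tau G_k$,
\[
\|\psi_k\|_k^2\le\tau\|M_{k+1}\psi_{k+1}\|_{k+1}^2\le\theta^2\|\psi_{k+1}\|_{k+1}^2.
\]
The function $Q_{k+1}\psi_{k+1}$ is centred, so $s_k$ is $(G_k-\tau)_+M_{k+1}\psi_{k+1}$ minus its mean. Using $(G_k-\tau)_+\le|G_k-1|\sqrt{G_k/\tau}$ and the Cauchy--Schwarz inequality,
\[
\pi_k(|s_k|)\le2\sqrt{v/\tau}\,\|M_{k+1}\psi_{k+1}\|_{k+1}\le2\sqrt2\,\rho^2\sqrt v\,\theta^{n-k-1}\sigma(f).
\]
Sum over $k$ and use $1-\theta\ge(1-\rho^2)/4$.
\end{proof}

The last construction has a one-sided, multiplicative defect. It remains informative when $\Delta$ is large.

\begin{prop}\label{prop:sub}
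Assume (A1)--(A2) with $\rho\le1/2$ and $\rho^2v\le1/144$. There are functions $u_k'$ and $W_k\ge0$, and numbers $t_k\in[1,1+36\rho^2v]$, such that $u_n'=0$, $t_n=1$, $\pi_k(W_k)=1$ and
\[
1+u_k'=G_kW_{k+1}\quad(k<n),\qquad1+M_ku_k'\ge W_k/t_k,\qquad\|u_k'\|_k\le6\sqrt v.
\]
\end{prop}

\begin{proof}
Suppose that $u_k'\ge-1$ is centred and $\|u_k'\|_k\le6\sqrt v$, as is true for $k=n$. Put $F:=1+M_ku_k'\ge0$ and $s:=\|F-1\|_k\le6\rho\sqrt v\le\frac12$. For $1\le t\le\frac54$,
\[
(tF-2)_+\le\frac{t^2(F-1)^2}{4(2-t)}\le(F-1)^2.
\]
Thus the continuous function $t\mapsto\pi_k(tF\wedge2)$ is at most $1$ at $t=1$ and at least $1$ at $t=1+s^2$. Choose $t_k\in[1,1+s^2]$ at which it equals $1$, and set $W_k:=t_kF\wedge2$.

A $1$-Lipschitz map does not increase variance, so $\|W_k-1\|_k\le t_ks\le\frac{15}4\sqrt v$. Also $|W_k-1|\le1$. If $k\ge1$, the function $u_{k-1}':=G_{k-1}W_k-1\ge-1$ is centred, and (\ref{eq:change}) gives $\|u_{k-1}'\|_{k-1}\le(\frac{15}4+2)\sqrt v$. This completes the induction.
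\end{proof}

\section{Error bounds for the particle measures}\label{sec:upper}

The two main upper bounds are stated first and then proved in turn.

\begin{thm}\label{thm:Z}
Assume (A1)--(A3). For all $n,N\ge1$,
\[
\E|Z_n^N-1|\le36\left(\frac{\sqrt{BD/N}+\rho\sqrt{(B-1)v}}{1-\rho}+B\Delta\right).
\]
\end{thm}

\begin{thm}\label{thm:f}
Assume (A1)--(A3). For all $n,N\ge1$ there is an event $\Omega_0$ with
\[
\Pb(\Omega_0^c)\le CB\left(\frac D{(1-\rho)^2N}+\Delta\right)
\]
such that, for every $f\in\mathbb{L}_2(\pi_n)$,
\[
\E\big[|\eta_n^N(f)-\pi_n(f)|;\Omega_0\big]\le C\sigma(f)\left(\sqrt{\frac B{(1-\rho)N}}+B\kappa\sqrt v+\sqrt{B-1}\,\theta^n\right).
\]
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:Z}]
With the functions of Proposition \ref{prop:u}, put $S_k:=\gamma_k^N(1+u_k)$ and $S_{-1}:=\mu(1+w_0)\in[\frac12,\frac32]$. Then $S_n=Z_n^N$, and $S_{k-1}=\hat\gamma_k^N(1+w_k)$ for $0\le k\le n$. Consequently
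\begin{equation}\label{eq:S}
S_k-S_{k-1}=d_k(u_k)+\hat\gamma_k^N(r_k),\qquad Z_k^N\le2S_{k-1}.
\end{equation}
The second relation allows all the $Z_k^N$ to be controlled without a union bound. Define
\[
U:=\max_{k\le n}\Big|\sum_{j=0}^kd_j(u_j)\I[Z_j^N\le4]\Big|,\qquad R:=\sum_{k=0}^n\hat\gamma_k^N(|r_k|),\qquad Y:=U+R.
\]
Doob's inequality, Lemma \ref{lem:basic} and Proposition \ref{prop:u} give
\begin{equation}\label{eq:UR}
\E U^2\le\frac{36BD}{(1-\rho)^2N},\qquad\E R\le\frac92B\Delta.
\end{equation}

Suppose that $Y\le\frac12$. If $Z_j^N\le4$ for all $j\le k$, then (\ref{eq:S}) gives $|S_k-S_{-1}|\le Y$, and hence $Z_{k+1}^N\le2(\frac32+\frac12)=4$ when $k<n$. Since $Z_0^N=1$, induction shows that
\begin{equation}\label{eq:boot}
Y\le\tfrac12\quad\Longrightarrow\quad\max_{k\le n}Z_k^N\le4\quad\text{and}\quad|Z_n^N-S_{-1}|\le Y.
\end{equation}
If instead $Y>\frac12$, then $S_{-1}-Z_n^N\le\frac32\le3Y$. So $(S_{-1}-Z_n^N)_+\le3Y$ always. By (\ref{eq:S}), $\E Z_n^N-S_{-1}\le\E R$. It follows that
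\[
\E|Z_n^N-S_{-1}|=2\E(S_{-1}-Z_n^N)_++\E Z_n^N-S_{-1}\le6\,\E U+7\,\E R.
\]
Finally, $\chi^2(\mu\,|\,\pi_0)\le B-1$ gives $|S_{-1}-1|\le\sqrt{B-1}\,\|w_0\|_0$. Combine these bounds with (\ref{eq:UR}) and Proposition \ref{prop:u}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:f}]
With the functions of Proposition \ref{prop:psi}, telescoping gives
\[
\gamma_n^N(\psi_n)=\mu(M_0\psi_0)+\sum_{k=0}^nd_k(\psi_k)+\sum_{k=0}^{n-1}\gamma_k^N(s_k).
\]
On the event $\{\max_kZ_k^N\le T\}$, each $d_k(\psi_k)$ may be multiplied by $\I[Z_k^N\le T]$. The resulting terms are orthogonal. Lemma \ref{lem:basic} therefore gives, for every $T>0$,
\begin{equation}\label{eq:lin}
\E\Big[Z_n^N|\eta_n^N(f)-\pi_n(f)|;\max_kZ_k^N\le T\Big]
\le\sigma(f)\left(\sqrt{B-1}\,\theta^n+\sqrt{\frac{2BT}{(1-\rho^2)N}}+12B\kappa\sqrt v\right).
\end{equation}
Take $\Omega_0:=\{Y\le\frac14\}$. By (\ref{eq:boot}), on $\Omega_0$ one has $\max_kZ_k^N\le4$ and $Z_n^N\ge\frac14$. Moreover $\Pb(\Omega_0^c)\le64\,\E U^2+8\,\E R$. Apply (\ref{eq:UR}), and (\ref{eq:lin}) with $T=4$.
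\end{proof}

\subsection{Small populations}\label{sec:small}

Theorem \ref{thm:f} is informative only when $N\gg D$, because its proof controls the normalizing constant. For expectations, far fewer particles are enough.

\begin{thm}\label{thm:small}
Assume (A1)--(A2) with $v\le1$ and $\rho\le1/2$, and let $\mu=\pi_0$. For all $n,N\ge1$ and measurable $f:\mathsf X\to[0,1]$,
\[
\E|\eta_n^N(f)-\pi_n(f)|\le C\left(N^{-1/2}+\rho^2(D+\sqrt v)+De^{-cN}\right).
\]
\end{thm}

\begin{proof}
Let $c_0\le1$ be a numerical constant to be fixed below. If $N\rho^2>c_0$, then $D/N\le\rho^2D/c_0$ and Theorem \ref{thm:f} gives the result. Assume from now on that $N\rho^2\le c_0$.

\emph{An auxiliary system.} Random probability measures $\nu_k$ with $\E\nu_k=\hat h_k\pi_k$ and $\hat h_k\le65$ are defined recursively, starting from $\nu_0=\pi_0$. Given the past, let $\zeta_k$ be the empirical measure of $N$ independent draws from $\nu_kM_k$. Then $\E\zeta_k=h_k\pi_k$, where $h_k=M_k^*\hat h_k\le65$ and $M_k^*$ is the adjoint in $\mathbb{L}_2(\pi_k)$. With $a_k:=\|\hat h_k-1\|_k^2$, (A2) gives $\|h_k-1\|_k^2\le\rho^2a_k$.

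Let $F_k$ be the event that some draw falls in $\{h_k>2\}$ or that $\zeta_k(G_k)<1/32$. Set $\nu_{k+1}:=\pi_{k+1}$ on $F_k$, and $\nu_{k+1}(\cdot):=\zeta_k(G_k\,\cdot)/\zeta_k(G_k)$ otherwise. For any set $A$,
\[
\E\nu_{k+1}(A)\le32\,\pi_k\big(h_k\I[h_k\le2]G_k\I_A\big)+\pi_{k+1}(A)\le65\,\pi_{k+1}(A),
\]
so the recursion can continue.

Conditioning on $\nu_k$ and using Jensen's inequality shows that, when $\pi_k(\varphi)=0$,
\begin{equation}\label{eq:var}
\E[\nu_k(M_k\varphi)^2]\le65\rho^2\|\varphi\|_k^2,\qquad
\E[\zeta_k(\varphi)^2]\le65\Big(\rho^2+\frac1N\Big)\|\varphi\|_k^2\le\frac{130}N\|\varphi\|_k^2.
\end{equation}
The auxiliary and original systems can be coupled so that $\zeta_n=\eta_n^N$ unless some $F_k$, $k<n$, occurs. By (\ref{eq:var}), it suffices to prove that $p_k:=\Pb(F_k)$ satisfies
\begin{equation}\label{eq:goal}
\sum_{k<n}p_k\le CD(\rho^2+e^{-cN}).
\end{equation}

\emph{A bound on $p_k$.} Since $h\le2(h-1)^2$ for $h\ge2$, some draw falls in $\{h_k>2\}$ with probability at most $2N\rho^2a_k$.

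Let $A:=\{G_k<1/4\}$. By Cantelli's inequality, $q:=\pi_k(A)\le v_k/(v_k+9/16)\le\min\{0.64,2v_k\}$. Put $\hat q:=\nu_kM_k(A)$. Then $\E\hat q\le65q$, and (\ref{eq:var}) gives $\Pb(\hat q>3/4)\le C\rho^2v_k$. The event $\zeta_k(G_k)<1/32$ requires at least $7N/8$ draws in $A$. For a fixed value $\hat q\le3/4$, size-biasing and Hoeffding's inequality give
\[
\Pb\big(\mathrm{Bin}(N,\hat q)\ge\tfrac78N\big)\le\tfrac87\hat q\,\Pb\big(1+\mathrm{Bin}(N-1,\hat q)\ge\tfrac78N\big)\le C\hat qe^{-cN}.
\]
Altogether,
\begin{equation}\label{eq:pk}
p_k\le2N\rho^2a_k+Cv_k(\rho^2+e^{-cN}).
\end{equation}

\emph{A recursion for $a_k$.} Let $g:=\hat h_{k+1}-1$. Then $|g|\le64$, $\pi_{k+1}(g)=0$ and $a_{k+1}=\E\nu_{k+1}(g)$. Since $\nu_{k+1}(g)=0$ on $F_k$,
\[
a_{k+1}=\E\zeta_k(G_kg)-\E[\zeta_k(G_kg);F_k]+\E\big[(1-\zeta_k(G_k))\,\nu_{k+1}(g)\big].
\]
The first term equals $\pi_k((h_k-1)G_kg)$. By (\ref{eq:change}) it is at most
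\[
\rho\sqrt{a_k}\,\big(\sqrt{a_{k+1}}+64\sqrt{v_k}\big)\le\rho\sqrt{a_ka_{k+1}}+32\,(N\rho^2a_k+v_k/N).
\]
For the second term, use the Cauchy--Schwarz inequality, the bound $x\le2+(x-1)^2$ and (\ref{eq:var}). Its square is at most
\[
\E[\zeta_k(G_k);F_k]\;\E\zeta_k(G_kg^2)\le(2p_k+130v_k/N)\cdot65a_{k+1}.
\]
Similarly, the square of the third term is at most $(130v_k/N)\cdot65a_{k+1}$.

Insert (\ref{eq:pk}), use $\rho^2+e^{-cN}\le C/N$, and solve the resulting quadratic inequality in $\sqrt{a_{k+1}}$. This gives
\[
a_{k+1}\le C_1(N\rho^2a_k+v_k/N),
\]
where $C_1\ge1$ is numerical and does not depend on $c_0$. Fix $c_0:=1/(2C_1)$. As $a_0=0$, summation gives $\sum_ka_k\le2C_1D/N$. Now (\ref{eq:pk}) implies (\ref{eq:goal}).
\end{proof}

\section{Worst-case errors}\label{sec:lower}

Consider all models with $n$ steps and $\mu=\pi_0$ which satisfy (A1)--(A2) with given $v$ and $\rho$. Taking suprema over these models, and over measurable $f:\mathsf X\to[0,1]$, define
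\[
\mathcal Z:=\sup\E|Z_n^N-1|,\qquad\mathcal E:=\sup\E|\eta_n^N(f)-\pi_n(f)|.
\]
Let $N_*:=c_*\exp(e^{(1-\rho^2)n/5})$, where $c_*\in(0,1/4]$ is a sufficiently small numerical constant.

\begin{thm}\label{thm:Zlow}
Let $v\in(0,1]$, $\rho\in(0,1)$ and $1\le N\le N_*$. Then
\[
c\min\Big\{1,\sqrt{\frac{nv}N}+\kappa nv\Big\}\le\mathcal Z\le C\min\Big\{1,\frac1{1-\rho}\sqrt{\frac{nv}N}+\kappa nv\Big\}.
\]
In particular, (\ref{eq:minimax}) holds when $\rho\le1/2$.
\end{thm}

\begin{thm}\label{thm:threshold}
Let $v\in(0,1]$, $\rho\in(0,1/2]$, $n\ge2$ and $N\ge n^6$. There is a numerical constant $C_2$ such that:
\begin{enumerate}
\item[(a)] if $\rho^2nv\le(\log n)/288$, then $\mathcal E\le Cn^{-1/4}$;
\item[(b)] if $\rho^2nv\ge C_2\log n$ and $N\le N_*$, then $\mathcal E\ge1/2$.
\end{enumerate}
\end{thm}

The lower bounds are attained on countable spaces, with reversible kernels. The proofs follow a lemma and a proposition which construct the models.

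Call $(\hat\alpha,K)$ a \emph{$(v,\rho)$-pair} on a countable set $\mathsf E$ if $\hat\alpha$ is a probability measure, $K$ is a Markov kernel, $\alpha:=\hat\alpha K$ charges every point, and
\[
\chi^2(\hat\alpha\,|\,\alpha)\le v,\qquad\hat\alpha((Kf)^2)\le\rho^2\alpha(f^2)\quad\text{whenever }\alpha(f)=0.
\]
For such a pair write $g:=\hat\alpha/\alpha$ and $Q(x,y):=g(x)K(x,y)$, so that $\alpha Q=\alpha$.

\begin{lem}\label{lem:embed}
For every $(v,\rho)$-pair there is a model on $\mathsf X=\mathsf E^{n+1}$ which satisfies (A1)--(A2) and has reversible kernels, with the following properties. The coordinate $x_k$ has law $\alpha$ under $\pi_k$, $G_k(x)=g(x_k)$, and $Q_k$ maps the function $\varphi(x_k)$ to $(Q\varphi)(x_{k-1})$.
\end{lem}

\begin{proof}
Write $x=(x_0,\dots,x_n)$ and take $\pi_k:=\hat\alpha^{\otimes k}\otimes\alpha^{\otimes(n+1-k)}$. Then $G_k(x)=g(x_k)$ and (A1) holds. Put $M_0(x,\cdot):=\pi_0$ and $K^*(y,x):=\hat\alpha(x)K(x,y)/\alpha(y)$.

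For $k\ge1$, let $M_k(x,\cdot)$ draw independent coordinates $y_k\sim K(x_{k-1},\cdot)$ and $y_{k-1}\sim K^*(x_k,\cdot)$, and draw all other coordinates afresh from their marginals under $\pi_k$. Coordinates $k-1$ and $k$ contribute the factor
\[
\hat\alpha(x_{k-1})K(x_{k-1},y_k)\,\hat\alpha(y_{k-1})K(y_{k-1},x_k)
\]
to $\pi_k(x)M_k(x,y)$. This is symmetric in $x$ and $y$, so $M_k$ is reversible.

Up to an exchange of two coordinates, $M_k$ is the tensor product of $K:\mathbb{L}_2(\alpha)\to\mathbb{L}_2(\hat\alpha)$, its adjoint $K^*$, and expectation operators. Each factor fixes constants and maps centred functions to centred functions with norm at most $\rho$. Decomposing each factor space into constants and centred functions proves (A2). The formula for $Q_k$ is immediate.
\end{proof}

In these models, sets and functions on $\mathsf E$ are understood at time $k$ to refer to the coordinate $x_k$.

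The next pair is a ladder which can only be descended. Mass is amplified as it comes down and feeds the bottom state. The high rungs are too light to contain a particle, so a finite population eventually loses this inflow.

\begin{prop}\label{prop:ladder}
Let $v\in(0,1]$, $\rho\in(0,1)$, $b:=1-\rho^2$ and $\omega:=c_1\min\{\kappa v,b\}$, where $c_1\le1$ is a sufficiently small numerical constant. There is a $(v,\rho)$-pair on $\mathsf E=\{0,1,2,\dots\}$ such that, for every $n\ge1$ and $A:=\{0,\dots,\lfloor n/2\rfloor\}$,
\[
\alpha(\mathsf E\setminus A)\le C\frac\omega b\exp(-e^{bn/5}),\qquad\alpha(\I_AQ^n1)\le e^{-n\omega/6}.
\]
\end{prop}

\begin{proof}
For $j\ge1$ put $z_j:=(1+b/2)^{j-1}$ and $a_j:=\omega e^{-z_j}$. Since $z_{i+l}\ge z_i+lb/2$,
\begin{equation}\label{eq:tail}
\sum_{j\ge i}e^{-tz_j}\le\frac Cb\,e^{-tz_i}\qquad\text{for }t\in\{\tfrac14,1\}.
\end{equation}
So $\Sigma:=\sum_{j\ge1}a_j\le C\omega/b\le1/2$ when $c_1$ is small. Define
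\[
\hat\alpha(0):=1-\Sigma,\qquad\hat\alpha(j):=a_j\quad(j\ge1),\qquad K(j,\cdot):=\rho^2\delta_{(j-1)_+}+b\,\delta_0.
\]
Then $\alpha(j)=\rho^2a_{j+1}$ for $j\ge1$, and $\alpha(0)-\hat\alpha(0)=b\Sigma+\rho^2a_1\in[a_1,C\omega]$.

If $\alpha(f)=0$, then $Kf$ is centred under $\hat\alpha$, and
\[
\hat\alpha((Kf)^2)=\mathrm{Var}_{\hat\alpha}(Kf)\le\rho^4\sum_j\hat\alpha(j)f((j-1)_+)^2\le\rho^2\hat\alpha K(f^2)=\rho^2\alpha(f^2).
\]

State $0$ contributes at most $C\omega^2\le C\omega/\kappa$ to $\chi^2(\hat\alpha\,|\,\alpha)$. For $j\ge1$ one has $a_{j+1}=a_je^{-bz_j/2}$ and $0\le1-\rho^2e^{-bz_j/2}\le2bz_j$. Hence state $j$ contributes
\[
\frac{(a_j-\rho^2a_{j+1})^2}{\rho^2a_{j+1}}\le\frac{4\omega b^2}{\rho^2}z_j^2e^{-z_j/2}\le\frac{C\omega b^2}{\rho^2}e^{-z_j/4}.
\]
By (\ref{eq:tail}), $\chi^2(\hat\alpha\,|\,\alpha)\le C\omega/\kappa\le v$ when $c_1$ is small. Thus $(\hat\alpha,K)$ is a $(v,\rho)$-pair.

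Let $J:=\lfloor n/2\rfloor$. The first bound follows from (\ref{eq:tail}) and $z_{J+2}\ge(3/2)^{bn/2}\ge e^{bn/5}$. For the second, the measure $(\I_A\alpha)Q^J$ is carried by $\{0\}$, and its mass is at most $1$ because $\alpha Q=\alpha$. Moreover $Q(0,\cdot)=g(0)\delta_0$, with $g(0)\le1-a_1=1-\omega/e$. So $\alpha(\I_AQ^n1)\le(1-\omega/e)^{n-J}\le e^{-n\omega/6}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Zlow}]
The upper bound follows from Theorem \ref{thm:Z} and $\E|Z_n^N-1|\le2$. For the lower bound it is enough to treat the two terms separately.

Apply Lemma \ref{lem:embed} to the ladder, and let $\Gamma$ be the event that all initial particles lie in $A$. Since $c_*\le1/4$, the condition $N_*\ge1$ forces $nb\ge1$. Hence $\omega/b\le\min\{1,n\omega\}$, and
\begin{equation}\label{eq:Gamma}
\Pb(\Gamma^c)\le N\alpha(\mathsf E\setminus A)\le Cc_*\min\{1,n\omega\}.
\end{equation}
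By Lemma \ref{lem:basic}(c), for $c_*$ small enough,
\[
\E|Z_n^N-1|\ge\E[1-Z_n^N;\Gamma]\ge1-e^{-n\omega/6}-\Pb(\Gamma^c)\ge c\min\{1,n\omega\}.
\]
As $n\omega\ge c_1\min\{\kappa nv,1\}$, this gives $\mathcal Z\ge c\min\{1,\kappa nv\}$.

For the other term take $\mathsf E=\{-1,1\}$, $\alpha$ uniform, $K(x,\cdot)=\alpha$ and $g(x)=1+x\sqrt{v'}$, where $v':=\min\{v,N/n\}$. Then $Z_n^N=\prod_{k<n}(1+\sqrt{v'}H_k)$, where the $H_k$ are independent averages of $N$ random signs. Put $s^2:=nv'/N\le1$. Then $\E(Z_n^N-1)^2\ge s^2$, $\E H_k^4\le3/N^2$ and $\E(Z_k^N)^4\le e^9$ for all $k$. The inequalities of Burkholder and Minkowski, applied to the martingale $Z_k^N$, give $\E(Z_n^N-1)^4\le Cs^4$. By H\"older's inequality,
\[
\E|Z_n^N-1|\ge\frac{[\E(Z_n^N-1)^2]^{3/2}}{[\E(Z_n^N-1)^4]^{1/2}}\ge cs=c\min\{1,\sqrt{nv/N}\}.\qedhere
\]
\end{proof}

The ladder argument uses the dynamics of the algorithm only through Lemma \ref{lem:basic}(c). The term $\kappa nv$ therefore remains under any conditionally unbiased resampling scheme, and for annealed importance sampling \cite{N}.

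\begin{proof}[Proof of Theorem \ref{thm:threshold}]
In both parts let $\Omega_1:=\{\max_kZ_k^N\le n^2\}$. Since $\E Z_k^N=1$, Markov's inequality gives $\Pb(\Omega_1^c)\le1/n$.

(a) The hypothesis implies $\rho^2v\le1/144$, so Proposition \ref{prop:sub} applies. Put $S_k':=\gamma_k^N(1+u_k')$ and $S_{-1}':=1$. Then $S_{k-1}'=\hat\gamma_k^N(W_k)$, and hence $S_k'\ge d_k(u_k')+S_{k-1}'/t_k$. Since $\prod_kt_k\le e^{36\rho^2nv}\le n^{1/8}$, iteration gives
\[
Z_n^N\ge n^{-1/8}+\sum_{k=0}^{n-1}\Big(\prod_{j>k}t_j^{-1}\Big)d_k(u_k').
\]
The coefficients are deterministic and at most $1$. By Lemma \ref{lem:basic}(b) and Chebyshev's inequality,
\[
\Pb\big(\{Z_n^N<\tfrac12n^{-1/8}\}\cap\Omega_1\big)\le4n^{1/4}\cdot36n^3/N\le C/n.
\]
Now apply (\ref{eq:lin}) with $B=1$ and $T=n^2$, noting that $\kappa\sqrt v\le\sqrt{\rho^2v}\le\sqrt{(\log n)/n}$. The result is
\[
\E|\eta_n^N(f)-\pi_n(f)|\le Cn^{1/8}\Big(\frac n{\sqrt N}+\sqrt{\frac{\log n}n}\Big)+\frac Cn\le Cn^{-1/4}.
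\]

(b) The ladder is extended by a rare state $\star$ which sustains itself without inflow, and by a state $\dagger$ of zero weight. When the inflow from the ladder is lost, $\star$ gains a selective advantage and its descendants take over the population.

\emph{The model.} Let $(\hat\alpha,K)$ be the $(v/2,\rho)$-pair of Proposition \ref{prop:ladder}. Its parameter satisfies $\omega\ge c_1\rho^2v/2$. Put $p:=v/20$, $s:=\rho^2/3$ and $a:=sp$. On $\mathsf E\cup\{\star,\dagger\}$ define $\hat\alpha':=(1-a)\hat\alpha+a\delta_\star$ and
\[
K'(x,\cdot):=(1-p)K(x,\cdot)+p\delta_\dagger\quad(x\in\mathsf E),\qquad
K'(\star,\cdot):=s\delta_\star+(1-s)\delta_\dagger,\qquad K'(\dagger,\cdot):=\delta_\dagger.
\]
Then $\alpha'=(1-a)(1-p)\alpha$ on $\mathsf E$, so $\alpha'(\mathsf E)\ge0.9$. Also $\alpha'(\star)=as$ and $\alpha'(\dagger)\ge(1-a)p$. The potential is $g'=g/(1-p)$ on $\mathsf E$, with $g'(\star)=1/s$ and $g'(\dagger)=0$. Thus
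\[
1+\chi^2(\hat\alpha'\,|\,\alpha')=\hat\alpha'(g')\le\frac{1+v/2}{1-p}+p\le1+v.
\]
If $\alpha'(f)=0$, then $\hat\alpha'(K'f)=0$, and so
\begin{align*}
\hat\alpha'((K'f)^2)&=(1-a)(1-p)^2\,\mathrm{Var}_{\hat\alpha}(Kf)+\frac a{1-a}\big(K'f(\star)\big)^2\\
&\le\rho^2\alpha'(f^2\I_{\mathsf E})+\frac{2s}{(1-a)^2}\big[\alpha'(\star)f(\star)^2+\alpha'(\dagger)f(\dagger)^2\big]\le\rho^2\alpha'(f^2).
\end{align*}
Hence $(\hat\alpha',K')$ is a $(v,\rho)$-pair, and Lemma \ref{lem:embed} turns it into a model.

\emph{The mass on $\mathsf E$ decays.} Let $\Gamma$ be the event that no initial particle lies in $\mathsf E\setminus A$. As in (\ref{eq:Gamma}), $\Pb(\Gamma^c)\le1/10$ for small $c_*$. The function $(Q')^n\I_{\mathsf E}$ equals $Q^n1$ on $\mathsf E$ and vanishes elsewhere. So Lemma \ref{lem:basic}(c) gives, for $C_2$ large,
\[
\E[\gamma_n^N(\mathsf E);\Gamma]\le e^{-n\omega/6}\le n^{-3}.
\]

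\emph{The mass on $\star$ persists.} Since $Q'\I_{\{\star\}}=\I_{\{\star\}}$,
\[
\gamma_n^N(\star)=\alpha'(\star)+\sum_{k=0}^nd_k(\I_{\{\star\}}).
\]
For $C_2$ large, $\alpha'(\star)=\rho^4v/180\ge(\rho^2v)^2/180\ge n^{-2}$. By Lemma \ref{lem:basic}(b),
\[
\Pb\big(\{\gamma_n^N(\star)<\tfrac12\alpha'(\star)\}\cap\Omega_1\big)\le\frac{4(n+1)n^2}{N\alpha'(\star)}\le\frac8n.
\]

Whenever $\gamma_n^N(\star)\ge\frac12\alpha'(\star)$ one has $\eta_n^N(\mathsf E)\le2n^2\gamma_n^N(\mathsf E)$. Collecting these estimates gives $\E\eta_n^N(\mathsf E)\le1/10+11/n$, whereas $\pi_n(\mathsf E)\ge0.9$. For $C_2$ large the hypothesis forces $n\ge40$, and so $\mathcal E\ge1/2$.
\end{proof}

\section{Application}\label{sec:app}

In this section $M_k=P_k^m$, where $P_k$ is a $\pi_k$-invariant kernel and $m$ is the number of moves per step.

\subsection{Tempering a log-concave density}

Let $\bar\pi$ be a log-concave function on $\mathbb{R}^d$ with finite, positive integral. Let $\pi_k\propto\bar\pi^{\beta_k}$, where $\beta_k:=e^{-\Lambda(1-k/n)}$ for some $\Lambda>0$, and put $L:=\max\{1,\Lambda\sqrt d\}$. Suppose that each $P_k$ has norm at most $1-\lambda$ on the centred functions in $\mathbb{L}_2(\pi_k)$.

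\begin{cor}\label{cor:logconcave}
If $m\ge1/\lambda$, $n\ge L$ and $\mu\le B\pi_0$, then for all $N\ge1$ and measurable $f:\mathbb{R}^d\to[0,1]$,
\[
\E|\eta_n^N(f)-\pi_n(f)|\le CB\Big(\frac1{\sqrt N}+\frac{L^2}n\Big),\qquad
\E|Z_n^N-1|\le CB\Big(\frac L{\sqrt{nN}}+\frac{L^2}n\Big).
\]
\end{cor}

\begin{proof}
Let $I(\beta):=\int\bar\pi^\beta$. The function $\beta\mapsto\beta^dI(\beta)$ is log-concave on $(0,\infty)$; see \cite{FMW}. Put $s:=\Lambda/n$, so that $ds^2\le1$. Then
\[
1+v_k=\frac{I(\beta_k)\,I(2\beta_{k+1}-\beta_k)}{I(\beta_{k+1})^2}\le\Big(\frac{e^{2s}}{2e^s-1}\Big)^d\le\big(1+4\sinh^2(s/2)\big)^d\le1+3ds^2.
\]
So (A1) holds with $v=3L^2/n^2$, and $D\le3L^2/n$. Since $(1-\lambda)^m\le1/e$, (A2) holds with $\rho=1/2$. Apply Theorems \ref{thm:Z} and \ref{thm:f}, using $\theta^n\le C/n$.
\end{proof}

For fixed $B$, taking $n\asymp L^2/\varepsilon$ and $N\asymp1/\varepsilon$ gives relative error $\varepsilon$ after $O(L^2/(\lambda\varepsilon^2))$ moves in total, with no logarithmic factor.

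\subsection{Random walk Metropolis moves on Laplace targets}

Let $\mathsf X=\mathbb{R}$, $\ell_k:=(4/3)^k$, $\pi_k(dx):=(2\ell_k)^{-1}e^{-|x|/\ell_k}dx$ and $\mu=\pi_0$. Let $P_k$ be the random walk Metropolis kernel for $\pi_k$ with increments uniform on $[-\ell_k,\ell_k]$. Both $m$ and $N$ may depend on $n$.

\begin{thm}\label{thm:rwm}
There is a numerical constant $C_3$ such that the following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] If $m\ge C_3\log n$ and $N/n\to\infty$, then $\E|Z_n^N-1|\to0$.
\item[(b)] If $1\le m\le(\log n)/14$ and $\log N\le\frac12(4/3)^{n/2}$, then $Z_n^N\to0$ in probability.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Direct integration gives $v_k=1/8$. For $V(x):=e^{|x|/2}$ and $|x|\ge1$,
\[
\frac{P_0V(x)}{V(x)}=1-\frac12\int_0^1(1-e^{-z/2})^2\,dz<1.
\]
The kernel $P_0$ is irreducible and aperiodic, compact sets are small, and $P_0V$ is bounded on them. So $P_0$ is geometrically ergodic \cite[Theorem 15.0.1]{MT}. A reversible, geometrically ergodic kernel has norm strictly less than one on centred $\mathbb{L}_2$ functions \cite{RR}. By scaling, this norm is the same for every $P_k$. Hence (A2) holds with $\rho=1/n$ if $C_3$ is large, and Theorem \ref{thm:Z} gives $\E|Z_n^N-1|\le C(\sqrt{n/N}+1/n)$.

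(b) Let $J:=\lceil n/2\rceil$ and $A:=[-\ell_J,\ell_J]$, and let $\Gamma$ be the event that all initial particles lie in $A$. Then $\Pb(\Gamma^c)\le Ne^{-\ell_J}\to0$. By reversibility, $\pi_{k-1}(h\,Q_k\varphi)=\pi_k(\varphi\,M_kh)$ for $h,\varphi\ge0$. Iterating this and using Lemma \ref{lem:basic}(c) gives
\[
\E[Z_n^N;\Gamma]\le\pi_0(\I_AQ_{0:n}1)=\Pb(X_0\in A),
\]
where $X_n\sim\pi_n$ and $X_{k-1}\sim M_k(X_k,\cdot)$ for $k=n,\dots,1$.

The increments are bounded, so $|X_0-X_k|\le m\sum_{j=1}^k\ell_j\le4m\ell_k$. Thus $X_0\notin A$ as soon as $|X_k|>5m\ell_k$ for some $k\ge J$.

From any point, a move of $P_j$ increases the absolute value by at least $\frac34\ell_j=\ell_{j-1}$ with probability at least $1/(8e)$. If all $4m$ moves between times $k+4$ and $k$ do so, then
\[
|X_k|\ge m(\ell_k+\ell_{k+1}+\ell_{k+2}+\ell_{k+3})>5m\ell_k.
\]
This has conditional probability at least $(8e)^{-4m}\ge e^{-13m}\ge n^{-13/14}$, whatever the value of $X_{k+4}$. Using disjoint blocks of four steps,
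\[
\Pb(X_0\in A)\le\big(1-n^{-13/14}\big)^{\lfloor(n-J)/4\rfloor}\to0.
\]
Markov's inequality completes the proof.
\end{proof}

\end{document}
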